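\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\wM}{w_{\max}}
\newcommand{\wm}{w_{\min}}
\begin{document}

\title{\LARGE \bf Nash Equilibria of the Mining Participation Game with \\ Any Number of Heterogeneous Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Whether a miner gains by joining a proof-of-work blockchain depends on who else joins.
Toda, Kuze, and Ushio modeled this decision as a noncooperative game and found all of its Nash equilibria for two miners.
We study the same game with $n$ miners who have arbitrary positive costs and hash rates.
We give the pure equilibria, the least and greatest equilibria, and the exact condition for uniqueness in closed form.
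Our main result concerns the mixed equilibria.
If the miners who participate with certainty have a total hash rate of at least $\sqrt2$ times the Euclidean norm of the other hash rates, then the equilibria in which they do so are totally ordered.
Moreover, except at finitely many rewards, exactly one mixed equilibrium separates consecutive pure ones.
The constant $\sqrt2$ is best possible.
The same description covers all equilibria when the reward is below a level that, for miners of comparable costs and hash rates, is of order $\sqrt n$ times the reward needed to sustain full participation.
Some restriction is necessary, since $2m$ miners can have $2^{m+1}-1$ or more equilibria.
\end{abstract}

\section{Introduction}
A proof-of-work blockchain such as Bitcoin~\cite{nakamoto} is maintained by \textit{miners}, who race to solve a hash puzzle.
The winner appends a block and receives a reward.
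The race consumes energy, so a miner enters only if the expected reward covers the expected cost.
A designer therefore needs to know which patterns of participation a given reward can sustain.

Game theory describes these patterns as Nash equilibria.
For example, Altman et al.~\cite{altman} studied competition between miners, and Chaidos et al.~\cite{chaidos} studied participation in protocols that need a quorum.
Their payoffs differ from those considered here.
We use the game of Toda, Kuze, and Ushio~\cite{tku}.
Proposition~1 of~\cite{tku} lists all equilibria for two miners whose hash rates are linear in their costs, and it reveals hysteresis and jumps as the reward varies.
That paper treats up to six identical miners numerically.
Its authors later analyzed three miners~\cite{tku3}\footnote{We know this report only through its abstract, and we claim no novelty for $n\le3$.} and an evolutionary model of identical miners~\cite{tkuevo}, for which they left unequal miners as future work.
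We know of no description of the equilibria for $n\ge4$ heterogeneous miners.

In pure strategies the game is a weighted form of Granovetter's threshold model~\cite{granovetter}.
Vanelli et al.~\cite{vanelli} classified the pure equilibria of the unweighted model.
For supermodular games, Milgrom and Roberts~\cite{mr} obtained extremal pure equilibria, and Echenique~\cite{echenique} showed that the mixed equilibria form a lattice when strategies are one-dimensional.
However, the mining game is not supermodular in general, and a lattice structure does not determine how many mixed equilibria there are.

In this paper, we allow any $n$ and any positive costs and hash rates.
We first determine the pure and the extremal equilibria without further assumptions (Proposition~\ref{prop:pure}).
We then prove that the equilibria form a chain in which, except at finitely many rewards, pure and mixed equilibria alternate (Proposition~\ref{prop:chain}).
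This needs one of four conditions.
The two principal ones ask for a sufficiently large group of certain participants or a sufficiently small reward.
The other two cover at most three undecided miners and identical undecided miners, so the result of~\cite{tku} is a special case.
Finally, we show that the condition on certain participants has the optimal constant, and that without any condition there can be exponentially many equilibria (Propositions~\ref{prop:sharp} and~\ref{prop:exp}).

Section~\ref{sec:game} recalls the game and proves a monotonicity property.
Section~\ref{sec:n} derives the equilibria, and Section~\ref{sec:ex} analyzes examples.

\section{Game Formulation}\label{sec:game}
\subsection{The participation game}
Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be the set of miners.
Miner $k$ either participates ($s_k=1$) or abstains ($s_k=0$).
It has a cost $c_k>0$ per unit time and a hash rate $w_k=f_k(c_k)>0$, where $f_k$ is arbitrary.
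Let $R>0$ be the reward and $D>0$ the difficulty.
In the game $G_n$ of~\cite{tku}, an abstaining miner receives $0$ and a participating miner receives\footnote{The cost in \eqref{eq:U} is counted only when miner $k$ wins. If a loser also bears a fraction $\delta<1$ of its cost, the utility keeps its form, with $R-\delta Dc_k/w_k$ for $R$ and $(1-\delta)Dc_k$ for $Dc_k$. For $\delta=1$ its sign no longer depends on the other miners. Our statements are about \eqref{eq:U}.}
\begin{equation}
U_k(s)=\frac{w_k}{\sum_i s_iw_i}\left(R-\frac{Dc_k}{\sum_i s_iw_i}\right). \label{eq:U}
\end{equation}
We number the miners so that $c_1\le\dots\le c_n$, and put
\[
\tau_k=\frac{Dc_k}{R},\quad \pi_k(y)=\frac{y-\tau_k}{y^2},\quad W_a=\sum_{k\le a}w_k .
\]
Thus $\tau_k$ is the total hash rate at which miner $k$ breaks even.
For $0\le a\le n$, let $s^a$ be the profile in which exactly the miners $1,\dots,a$ participate.

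\subsection{Mixed strategies}
A mixed profile is a vector $p\in[0,1]^n$, where $p_k$ is the probability that $s_k=1$.
Profiles are ordered coordinatewise.
Miner $k$ \textit{randomizes} if $0<p_k<1$.
Let $Y_k=w_k+\sum_{i\ne k}s_iw_i$ and
\[
\alpha_k=\E[Y_k^{-1}],\quad \beta_k=\E[Y_k^{-2}],\quad H_k(p)=\alpha_k/\beta_k .
\]
The function $H_k$ is smooth on the closed cube and does not depend on $p_k$.
It equals $Y_k$ at a pure profile, and $H_k\le1/\alpha_k\le\E Y_k$ by Jensen's inequality.
The expected utility of participating is $Rw_k\E\pi_k(Y_k)=Rw_k\beta_k(H_k-\tau_k)$.
Hence $p$ belongs to the set $\NE(G_n)$ of Nash equilibria if and only if, for all $k$,
\begin{equation}
\begin{aligned}
p_k>0&\ \Rightarrow\ H_k(p)\ge\tau_k,\\
p_k<1&\ \Rightarrow\ H_k(p)\le\tau_k .
\end{aligned}\label{eq:NE}
\end{equation}

\subsection{Monotonicity of best responses}
Although $\pi_k$ is not monotone, $H_k$ is.
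To see this, put $e_y(t)=e^{-yt}$ and $\ell_i(t)=1-p_i+p_ie^{-w_it}$.
For a function $F(t)$, write $\hat F(t,t')=F(t)F(t')$.
Define
\begin{align*}
b_\theta(t,t')&=\int_0^1e^{-\theta((1-u)t+ut')}du=\frac{e^{-\theta t}-e^{-\theta t'}}{\theta(t'-t)},\\
\langle G\rangle&=\iint_{0<t<t'}(t'-t)^2\,G(t,t')\,dt\,dt' .
\end{align*}

\begin{lem}\label{lem:mono}
For $j\ne k$, let $F=e_{w_k}\prod_{i\ne j,k}\ell_i$. Then
\begin{equation}
J_{kj}(p):=\frac{\partial H_k}{\partial p_j}=\frac{w_j}{\beta_k^2}\langle\hat F\,b_{w_j}\rangle>0 .\label{eq:J}
\end{equation}
\end{lem}
\begin{proof}
Since $\E e^{-tY_k}=F\ell_j$, we have $\alpha_k=\int_0^\infty F\ell_j\,dt$ and $\beta_k=\int_0^\infty tF\ell_j\,dt$.
Both are affine in $p_j$, and the quotient rule gives
\[
\beta_k^2J_{kj}=\int_0^\infty\!\!\int_0^\infty F(t)F(t')\,e^{-w_jt}(t'-t)\,dt\,dt' .
\]
Combining the points $(t,t')$ and $(t',t)$ yields \eqref{eq:J}.
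\end{proof}

\section{The $n$-miners case}\label{sec:n}
\subsection{Pure and extremal equilibria}
Define
\[
R_a^-=\frac{Dc_a}{W_a},\qquad R_a^+=\min_{k>a}\frac{Dc_k}{W_a+w_k},
\]
with $R_0^-=0$ and $R_n^+=\infty$, and let
\[
\ua=\min\{a\mid R\le R_a^+\},\quad \oa=\max\{a\mid R\ge R_a^-\}.
\]
We call $R$ \textit{critical} if $R=Dc_k/(W_a+w_k)$ for some $0\le a<k\le n$.
There are at most $n(n+1)/2$ critical rewards, and they include all positive finite values $R_a^\pm$.

\begin{prop}\label{prop:pure}
For all $n$ and all positive parameters, the following hold.
\begin{enumerate}
\item If $p\in\NE(G_n)$ and $p_j=1>p_k$, then $c_j<c_k$.
\item The pure equilibria are exactly the profiles $s^a$ with $R_a^-\le R\le R_a^+$.
\item The profiles $s^{\ua}$ and $s^{\oa}$ are equilibria, and every $p\in\NE(G_n)$ satisfies $s^{\ua}\le p\le s^{\oa}$. In particular, the equilibrium is unique if and only if $\ua=\oa$.
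\item The equilibria in which exactly one miner randomizes are obtained from some $s^a$ by setting $p_k=x\in(0,1)$, where $k>a$, $\tau_k=W_a+w_k$, and
\[
(1-x)\pi_j(y_j)+x\pi_j(y_j+w_k)
\]
is nonnegative for $j\le a$ (with $y_j=W_a$) and nonpositive for $j>a$, $j\ne k$ (with $y_j=W_a+w_j$). They occur only at critical rewards.
\end{enumerate}
\end{prop}
\begin{proof}
1) Since $p_j=1$, the value $H_k(p)$ equals $H_j$ at the profile obtained by raising $p_k$ to $1$.
Lemma~\ref{lem:mono} and \eqref{eq:NE} give $\tau_j\le H_j(p)<H_k(p)\le\tau_k$.

By 1), the certain participants in any equilibrium form a set $\{1,\dots,a\}$.
Statements 2) and 4) are then \eqref{eq:NE} written out.

3) Let $p$ be an equilibrium with certain participants $1,\dots,a$.
For $k>a$ we have $\tau_k\ge H_k(p)\ge W_a+w_k$, so $a\ge\ua$.
If $k$ is the largest index with $p_k>0$, then $\tau_k\le H_k(p)\le W_k$, so $k\le\oa$.

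Every $k>\oa$ satisfies $\tau_k>W_k\ge W_{\oa}+w_k$, so $s^{\oa}$ is an equilibrium.
If $\ua=0$, then $s^{\ua}$ is an equilibrium by 2).
Otherwise, by minimality, some $k\ge\ua$ satisfies $\tau_k<W_{\ua-1}+w_k$.
Since $R\le R_{\ua}^+$, this $k$ must be $\ua$.
Hence $R>R^-_{\ua}$, and $s^{\ua}$ is an equilibrium.
\end{proof}

\subsection{Mixed equilibria}
Let $\wM$ and $\wm$ be the largest and smallest hash rates, and put
\[
\|w\|=\Big(\sum_kw_k^2\Big)^{1/2},\quad \Lambda=\|w\|+\wM\log\frac{\wM}{\wm}.
\]
Let $\NE_a=\{p\in\NE(G_n)\mid p\ge s^a\}$.
By Proposition~\ref{prop:pure}, this is the set of all equilibria with at least $a$ certain participants, and $\NE_{\ua}=\NE(G_n)$.
The following is our main result.

\begin{prop}\label{prop:chain}
There is an absolute constant $C$ with the following property.
Let $\ua\le a\le\oa$ and $K=\{a+1,\dots,\oa\}$.
Assume at least one of these conditions\footnote{Informally, (A) says that the undecided hash power is fragmented relative to the committed hash power. Condition (B) says that every miner needs many others in order to break even.}:
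\begin{itemize}
\item[(A)] $W_a^2\ge2\sum_{k\in K}w_k^2$;
\item[(B)] $R\le Dc_1/(C\Lambda)$;
\item[(C)] $|K|\le3$;
\item[(D)] all miners in $K$ have the same pair $(c_k,w_k)$.
\end{itemize}
Then $\NE_a$ is totally ordered, and the following hold.
\begin{enumerate}
\item If $R$ is not critical, exactly one equilibrium lies strictly between any two consecutive pure members of $\NE_a$. At most one member of $\NE_a$ lies strictly below its least pure member.
\item If $R$ is critical, the equilibria in each of these gaps form an empty set, a single point, or one of the segments in Proposition~\ref{prop:pure}, 4).
\item If $a=\ua$ and $R$ is not critical, then
\[
|\NE(G_n)|=2\,\big|\{i\mid R_i^-<R<R_i^+\}\big|-1\le n+1 .
\]
\end{enumerate}
\end{prop}

The difficulty lies in the total order under (A) and (B).
We derive it from the fact that, off the diagonal, the matrix $J$ is close to a matrix of rank one.
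Call a profile $p$ \textit{balanced on $K$} if there are positive numbers $r_k,r'_k,\eta_k$ ($k\in K$) with $\sum_{k\in K}\eta_k^2\le1$ and
\begin{equation}
\left|\frac{J_{kj}(p)}{r_kr'_j}-1\right|\le\eta_k\eta_j\qquad(j,k\in K,\ j\ne k).\label{eq:bal}
\end{equation}
Lemmas~\ref{lem:V}--\ref{lem:B} establish this property, and Lemma~\ref{lem:rival} turns it into a global statement.

\subsection{Estimates of the Jacobian}
The next lemma is the source of the sharp constant in (A).
Its proof uses the finite case of the classical Markov--Krein exponential representation.

\begin{lem}\label{lem:V}
Let $Z\ge1$ be a random variable with finitely many values.
Put $m(y)=\E[(Z+y)^{-1}]$ and $V=(\log m)''$.
For $y\ge0$,
\begin{gather}
0<V\le\frac1{(1+y)^2},\qquad 0\le-V'\le\frac{3V}{1+y},\label{eq:V1}\\
0\le(\log V)''\le\frac4{(1+y)^2}-2V.\label{eq:V2}
\end{gather}
\end{lem}
\begin{proof}
Let $z_1<\dots<z_d$ be the values that $Z$ takes with positive probability.
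The rational function $m$ has positive residues, so its $d-1$ zeros $-\zeta_i$ satisfy $z_i<\zeta_i<z_{i+1}$.
Put $\zeta_d=\infty$, fix $y$, and let $A\subseteq[0,1]$ be the union of the disjoint intervals $[\frac{1+y}{\zeta_i+y},\frac{1+y}{z_i+y}]$.
Set $P_l=\int_Alx^{l-1}dx$.
Differentiating the logarithm of the factored form of $m$ gives
\[
V=\frac{P_2}{(1+y)^2},\quad V'=\frac{-2P_3}{(1+y)^3},\quad V''=\frac{6P_4}{(1+y)^4}.
\]
Now \eqref{eq:V1} follows from $0<P_2\le1$ and $0\le2P_3\le3P_2$.
Also,
\[
(1+y)^2(\log V)''=6P_4/P_2-4\xi^2,\quad \xi:=P_3/P_2,
\]
which is nonnegative by the Cauchy--Schwarz inequality.

Under the probability measure $2x\,dx$ on $[0,1]$, the variable $u=2\min(x,1-x)$ is uniform on $[0,1]$, and $A$ has measure $P_2$.
Since $6x(1-x)=3u-\frac32u^2$ increases with $u$,
\begin{align*}
4P_3-3P_4&=\int_A6x(1-x)\,2x\,dx\\
&\ge\int_0^{P_2}\Big(3u-\frac32u^2\Big)du\ge P_2^2 .
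\end{align*}
Therefore $2P_2+6P_4/P_2-4\xi^2\le8\xi-4\xi^2\le4$, which is the upper bound in \eqref{eq:V2}.
\end{proof}

We also use the FKG inequality for densities~\cite{kr}.
It states that if a density $f$ on $(0,\infty)^2$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then any two coordinatewise nondecreasing functions have nonnegative covariance whenever the covariance exists.
Since $u\mapsto\max(u,0)^2$ is log-concave, the hypothesis holds for every density proportional to $\max(t'-t,0)^2F(t)F(t')$.

\begin{lem}\label{lem:A}
Under (A), every profile $p\ge s^a$ is balanced on $K$.
\end{lem}
\begin{proof}
We may assume $|K|\ge2$ and rescale the hash rates so that $W_a=1$.
Put $L=\prod_i\ell_i$, $L_j=L/\ell_j$, and $h_k=e_{w_k}/\ell_k$.
Each $h_k$ is nonincreasing.
Choose $\eta_k=\sqrt2\,w_k$ and
\[
r_k=\frac{\langle\hat h_k\hat L\rangle}{\beta_k^2\langle\hat L\rangle},\qquad r'_j=w_j\langle\hat L_jb_{w_j}\rangle .
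\]
Fix $j\ne k$ in $K$, and write $\varphi=w_k$, $\theta=w_j$, and $b=b_\theta$.
By (A), $\theta\le1/\sqrt2<3/4$.
For a positive weight $G$, let $\E_G[X]=\langle XG\hat L_j\rangle/\langle G\hat L_j\rangle$.
By \eqref{eq:J},
\[
\rho:=\frac{J_{kj}}{r_kr'_j}=\frac{\E_b[\hat h_k]}{\E_{\hat\ell_j}[\hat h_k]} .
\]
We must show $|\rho-1|\le2\varphi\theta$.
All integrals below converge because $L_j\le e^{-t}$.

\textit{Step 1: reduction to exponentials.}
The functions $\hat h_k$, $\hat\ell_j$, and $\hat e_\theta/\hat\ell_j$ are nonincreasing.
The FKG inequality therefore gives
\[
\E_1[\hat h_k]\le\E_{\hat\ell_j}[\hat h_k]\le\E_{\hat e_\theta}[\hat h_k].
\]
Next, $\E_G[\hat h_k]=\E_G[\hat e_\varphi]\,\E_{G\hat e_\varphi}[\chi]$, where $\chi=1/\hat\ell_k$ is nondecreasing.
Since $b$ is nonincreasing and $b/\hat e_\theta=b_{-\theta}$ is nondecreasing, the FKG inequality for the weights $\hat e_\varphi$ and $\hat e_\theta\hat e_\varphi$ gives
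\[
\E_{\hat e_\theta\hat e_\varphi}[\chi]\le\E_{b\hat e_\varphi}[\chi]\le\E_{\hat e_\varphi}[\chi].
\]
Together, these show that
\[
\rho_-:=\frac{\E_b[\hat e_\varphi]}{\E_{\hat e_\theta}[\hat e_\varphi]}\le\rho\le\frac{\E_b[\hat e_\varphi]}{\E_1[\hat e_\varphi]}=:\rho_+ .
\]

\textit{Step 2: formulas for $\rho_\pm$.}
Apply Lemma~\ref{lem:V} to $Z=\sum_{i\ne j}s_iw_i\ge1$, so that $m(y)=\int_0^\infty L_je_y\,dt$.
The symmetrization used in Lemma~\ref{lem:mono} gives $\langle\hat L_j\hat e_y\rangle=m(y)^2V(y)$ and
\begin{align*}
\theta\langle\hat L_j\hat e_yb\rangle&=m(y)m'(y+\theta)-m'(y)m(y+\theta)\\
&=m(y)m(y+\theta)\int_y^{y+\theta}V .
\end{align*}
For $0\le y\le\theta$, define
\[
\nu(y)=\int_y^{y+\varphi}V,\qquad \psi(y)=\int_y^{y+\varphi}(\log V)'',
\]
and let $Q(y)=\int_0^yV\big/\int_0^\theta V$ and $I=\int_0^\theta\nu$.
Then
\[
e^I=\frac{m(\varphi+\theta)m(0)}{m(\varphi)m(\theta)},\quad
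e^{\int_0^y\psi}=\frac{V(\varphi+y)V(0)}{V(\varphi)V(y)} .
\]
Substitution yields
\begin{align}
\rho_+&=e^{I}\int_0^\theta\exp\Big(\int_0^y\psi\Big)dQ(y),\label{eq:rp}\\
\rho_-&=e^{-I}\int_0^\theta\exp\Big(-\int_y^\theta\psi\Big)dQ(y).\label{eq:rm}
\end{align}
Let $g(y)=\varphi/((1+y)(1+\varphi+y))$.
Lemma~\ref{lem:V} gives
\begin{equation}
0\le\nu\le g,\quad 0\le-\nu'\le3\varphi,\quad 0\le\psi\le4g-2\nu .\label{eq:nu}
\end{equation}
It also shows that $V$ is nonincreasing and $(1+y)^3V$ is nondecreasing. Hence
\begin{equation}
\frac y\theta\le Q(y)\le\frac{1-(1+y)^{-2}}{1-(1+\theta)^{-2}} .\label{eq:Q}
\end{equation}

\textit{Step 3: the upper bound.}
Put $\gamma=\theta g(0)=\varphi\theta/(1+\varphi)$, so that $0\le I\le\gamma<1$.
For $u\in[0,1]$, \eqref{eq:nu} gives $\int_0^{u\theta}\nu\ge uI$ and hence $\int_0^{u\theta}\psi\le u(4\gamma-2I)$.
The integrand in \eqref{eq:rp} is nondecreasing, so by \eqref{eq:Q} replacing $dQ$ with the uniform distribution cannot decrease the integral.
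Thus
\[
\rho_+\le e^{2\gamma}\frac{\sinh(2\gamma-I)}{2\gamma-I}\le\frac{e^{4\gamma}-1}{4\gamma}.
\]
We have $4^i/(i+1)!\le8/3$ for $i\ge2$, and $\gamma/(1-\gamma)\le\varphi\theta\le3\varphi/4$.
Consequently,
\[
\rho_+\le1+2\gamma+\frac{8\gamma^2}{3(1-\gamma)}\le1+2\gamma(1+\varphi)=1+2\varphi\theta .
\]

\textit{Step 4: the lower bound.}
By Jensen's inequality in \eqref{eq:rm}, and then \eqref{eq:nu},
\[
-\log\rho_-\le\int_0^\theta(\nu+\psi Q)\le\int_0^\theta\nu(1-2Q)+4\int_0^\theta gQ .
\]
By \eqref{eq:Q} and integration by parts, the first term is at most
\[
\int_0^\theta\nu\Big(1-\frac{2y}\theta\Big)dy=\int_0^\theta(-\nu')\,y\Big(1-\frac y\theta\Big)dy\le\frac{\varphi\theta^2}2 .
\]
By \eqref{eq:Q} and $g\le\varphi/(1+y)^2$, the second term is at most
\[
\frac{4\varphi\theta(3+2\theta)}{3(1+\theta)(2+\theta)}=2\varphi\theta-\varphi\theta^2\frac{10+6\theta}{3(1+\theta)(2+\theta)} .
\]
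The last fraction exceeds $1/2$ for $\theta\le1$.
Therefore $\rho_-\ge e^{-2\varphi\theta}\ge1-2\varphi\theta$.
\end{proof}

Under (B) there may be no certain participant at all.
The expected hash rate $\mu(p)=\sum_kp_kw_k$ then takes the place of $W_a$.

\begin{lem}\label{lem:B}
There is an absolute constant $C_0$ such that every profile $p$ with $\mu(p)\ge C_0\Lambda$ is balanced on $\mathcal N$ and satisfies $H_k(p)\ge\mu(p)/C_0$ for all $k$.
\end{lem}
\begin{proof}
Take $C_0\ge40$.
The constants implied by $O(\cdot)$ are absolute and do not depend on $C_0$.
Write $\mu=\mu(p)$, fix $j\ne k$, and let $M=e_{\wm}\prod_{i\ne j,k}\ell_i$.
We have
\[
e^{-p_iw_it}\le\ell_i(t)\le\exp\big(-\tfrac12p_iw_i\min(t,1/\wM)\big)
\]
and $\sum_{i\ne j,k}p_iw_i\ge\mu/2$.
With $z=\mu/\wM$, it follows that
\[
e^{-2\mu t}\le M(t)\le e^{-\mu t/4}+e^{-z/4}e^{-\wm t}.
\]
Since $z\ge40\log(\wM/\wm)$, we have $e^{-z/4}(\mu/\wm)^5\le z^5e^{-z/8}=O(1)$.
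Hence
\begin{equation}
\int_0^\infty t^iM\,dt=O(\mu^{-i-1})\qquad(0\le i\le4).\label{eq:mom}
\end{equation}
In particular, $\beta_k\le\int tM\,dt=O(\mu^{-2})$.
As $\alpha_k\ge1/\E Y_k\ge1/(2\mu)$, we obtain $H_k\ge\mu/C_0$ for large $C_0$.

Let $\E_*[X]=\langle X\hat M\rangle/\langle\hat M\rangle$ and $T=t+t'$.
From $\langle\hat M\rangle\ge(2\mu)^{-4}$, $(t'-t)^2T^2\le t'^4$, and \eqref{eq:mom}, we get $\E_*T^2=O(\mu^{-2})$.
Define
\[
F_0=\hat\ell_k,\quad F_1=\hat e_{w_k-\wm},\quad G_0=\hat\ell_j,\quad G_1=b_{w_j},
\]
and $I_{uv}=\langle\hat MF_uG_v\rangle$ for $u,v\in\{0,1\}$.
Then $I_{10}$ does not depend on $j$, $I_{01}$ does not depend on $k$, and $I_{00}$ depends on neither.
With $r_k=I_{10}/(\beta_k^2I_{00})$ and $r'_j=w_jI_{01}$, \eqref{eq:J} gives
\[
\frac{J_{kj}}{r_kr'_j}=\frac{I_{11}I_{00}}{I_{10}I_{01}} .
\]
We have $0\le1-F_u\le w_kT$ and $0\le1-G_v\le w_jT$.
So the covariance of $F_u$ and $G_v$ under $\E_*$ is at most $w_kw_j\E_*T^2$ in absolute value, and both means are at least $1/2$ for large $C_0$.
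Thus
\[
\E_*[F_uG_v]=\E_*[F_u]\,\E_*[G_v]\big(1+O(w_kw_j/\mu^2)\big).
\]
The means cancel in the ratio above, which is therefore $1+O(w_kw_j/\mu^2)$.
For large $C_0$, \eqref{eq:bal} holds with $\eta_k=w_k/\|w\|$.
\end{proof}

\subsection{Ordering of the equilibria}
Call a profile $p$ a \textit{rival} of $q$ if $p$ and $q$ are incomparable and
\[
(p_k-q_k)\big(H_k(p)-H_k(q)\big)\ge0\quad\text{for all }k .
\]
By \eqref{eq:NE}, two incomparable equilibria are rivals.
The passage from local to global in the next lemma adapts the method of Gale and Nikaido~\cite{gn}.
Related results for Jacobians with negative principal minors are due to Inada~\cite{inada} and to Kojima and Saigal~\cite{ks}.

\begin{lem}\label{lem:rival}
Suppose that $q$ is balanced on $K$, and so is every rival of $q$ that agrees with $q$ outside $K$.
Then there is no such rival.
\end{lem}
\begin{proof}
\textit{Step 1: a matrix inequality.}
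Let $A$ be a square matrix with zero diagonal and $|A_{kj}-1|\le\eta_k\eta_j$ for $j\ne k$, where $\eta_k>0$ and $\sum\eta_k^2\le1$.
We claim that no vector $x$ with entries of both signs satisfies $x_k(Ax)_k\ge0$ for all $k$.

Suppose that $x$ does.
Replacing $x$ by $-x$ if needed, assume $S:=-\sum_kx_k\ge0$.
Choose $i$ with $x_i>0$ and put $X=\sum_{k\ne i}\eta_k|x_k|$.
We have $(Ax)_k=-S-x_k+\epsilon_k$ with $|\epsilon_k|\le\eta_k\sum_{j\ne k}\eta_j|x_j|$.
Row $i$ gives $S+x_i\le\eta_iX$.
Summing $x_k(Ax)_k\ge0$ over $k\ne i$ gives
\begin{align*}
\sum_{k\ne i}x_k^2&\le S(S+x_i)+X(X+\eta_ix_i)\\
&\le X^2+\eta_iX(S+x_i)\le(1+\eta_i^2)X^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the right side is at most $(1-\eta_i^4)\sum_{k\ne i}x_k^2$.
This is impossible because $x$ has a negative entry.

\textit{Step 2: consequences at a balanced profile.}
Let $K'\subseteq K$, let $\sigma\in\{-1,1\}^{K'}$ contain both signs, and put $B=(\sigma_kJ_{kj}\sigma_j)_{k,j\in K'}$.
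At a profile balanced on $K$,
\begin{equation}
\text{no }y\ge0,\ y\ne0,\text{ satisfies }By\ge0 .\label{eq:noy}
\end{equation}
If $(\sigma_ky_k)_k$ has entries of both signs, this follows from Step~1 with $x_k=r'_k\sigma_ky_k$.
If all its nonzero entries have one sign, then $(By)_k<0$ for every $k$ with $\sigma_k$ of the opposite sign, by Lemma~\ref{lem:mono}.

The same argument applies to $B^{\mathrm T}$.
Ville's theorem~\cite{gale} states that either $B^{\mathrm T}y\ge0$ for some nonzero $y\ge0$, or some $z\ge0$ makes all entries of $Bz$ negative.
Hence such a $z$ exists.

\textit{Step 3: the global argument.}
Suppose that there are rivals agreeing with $q$ outside $K$.
Take one for which the set $K'$ of coordinates where it differs from $q$ is minimal, and let $\sigma$ be the signs of the differences.
Let $\mathcal Z$ be the compact set of profiles $p$ that agree with $q$ outside $K'$ and satisfy, for $k\in K'$,
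\[
\sigma_k(p_k-q_k)\ge0,\qquad \sigma_k\big(H_k(p)-H_k(q)\big)\ge0 .
\]
Let $p\in\mathcal Z\setminus\{q\}$.
If $p\ge q$, then any $k$ with $\sigma_k=-1$ has $p_k=q_k$ and hence $H_k(p)>H_k(q)$, which is excluded.
Likewise $p\le q$ is excluded.
So $p$ is a rival, and by minimality it differs from $q$ in every coordinate of $K'$.

The point $q$ is isolated in $\mathcal Z$.
Otherwise, a limit of the vectors $(\sigma_k(p_k-q_k))_k/\|p-q\|$ would violate \eqref{eq:noy} at $q$.
Thus $\mathcal Z\setminus\{q\}$ is compact and nonempty, and $\sum_{k\in K'}\sigma_kp_k$ attains its minimum over this set at some $p$.
Take $z$ from Step~2 at $p$, and replace $p_k$ by $p_k-\varepsilon\sigma_kz_k$ for $k\in K'$.
For small $\varepsilon>0$, the coordinates move toward $q$ without reaching it, and every $\sigma_kH_k$ increases.
The new point lies in $\mathcal Z\setminus\{q\}$ and has a smaller sum, a contradiction.
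\end{proof}

We can now prove Proposition~\ref{prop:chain}.

\begin{proof}
\textit{Total order.}
By Proposition~\ref{prop:pure}, all members of $\NE_a$ agree outside $K$.
Suppose that $p,q\in\NE_a$ are incomparable, and hence rivals.

Under (A), this contradicts Lemmas~\ref{lem:A} and~\ref{lem:rival}.

Under (B), we have $\tau_1\ge C\Lambda$, and we take $C=C_0^2+C_0+1$.
Some $j$ has $q_j>0$, so $\tau_1\le H_j(q)\le\mu(q)+\wM$.
Thus $\mu(q)\ge(C_0^2+C_0)\Lambda$, and Lemma~\ref{lem:B} gives $H_i(q)\ge(C_0+1)\Lambda$ for all $i$.
Any rival $p'$ of $q$ has $p'_i>q_i$ for some $i$.
Then $\mu(p')+\wM\ge H_i(p')\ge H_i(q)$, so $\mu(p')\ge C_0\Lambda$.
Hence $q$ and all its rivals are balanced, which contradicts Lemma~\ref{lem:rival}.

Under (C), after exchanging $p$ and $q$ if needed, exactly one index $i$ has $p_i>q_i$.
Lemma~\ref{lem:mono} then gives $H_i(p)<H_i(q)$, a contradiction.

Under (D), if $p_j>p_k$ for some $j,k\in K$, then $H_j(p)<H_k(p)$ by symmetry and Lemma~\ref{lem:mono}, contrary to \eqref{eq:NE}.
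So every member of $\NE_a$ is constant on $K$, and any two are comparable.

\textit{Equilibria in a gap.}
Let $\mathcal E$ be the set of members of $\NE_a$ strictly between two consecutive pure members, or strictly below the least pure member.
Suppose that $\mathcal E$ contains distinct points $p\le q$.

Assume first that they differ in at least two coordinates.
Then $H_k(q)>H_k(p)$ for all $k$, so $p_k>0$ implies $q_k=1$.
That is, $\lceil p\rceil\le\lfloor q\rfloor$, with coordinatewise rounding.
Start from $\lceil p\rceil$, where every participant has $H_k\ge\tau_k$, and repeatedly add an abstaining miner with $H_k>\tau_k$.
By Lemma~\ref{lem:mono}, participants keep $H_k\ge\tau_k$, and no miner with $q_k<1$ is ever added.
The process ends at a pure equilibrium between $p$ and $q$.
This is impossible, since $\mathcal E$ contains no pure profile.

So $p$ and $q$ differ in a single coordinate $k$.
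Every $j\ne k$ has $H_j(p)<H_j(q)$ and therefore cannot randomize.
Hence $k$ is the only miner who randomizes in $p$ and $q$.
Applying this to all pairs shows that $\mathcal E$ lies on one edge of the cube.
By Proposition~\ref{prop:pure}, 4), $\mathcal E$ is a segment and $R$ is critical.
This proves 2) and the upper bounds in 1).

\textit{Existence.}
We use the degree argument familiar from three-solution theorems~\cite{amann}.
Let $R$ be noncritical, and let $s\le s'$ be consecutive pure members.
The inequalities \eqref{eq:NE} are strict at both.
On the box $[s,s']$, let $\Phi_k(p)$ be the point of $[s_k,s'_k]$ nearest to $p_k+H_k(p)-\tau_k$.
A fixed point of $\Phi$ satisfies \eqref{eq:NE}: by definition when $s_k<s'_k$, and by Lemma~\ref{lem:mono} when $s_k=s'_k$.
Extend $\Phi$ to $\mathbb R^n$ by first projecting onto the box.
Since $\Phi$ is bounded, $\mathrm{id}-\Phi$ has Brouwer degree $1$ on a large ball.
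By strictness, $\Phi$ is constant near $s$ and near $s'$, so each of them has local degree $1$.
Additivity of the degree gives a third fixed point, which proves 1).

\textit{Counting.}
If $a=\ua$, the least and greatest members are pure, and the formula in 3) follows from 1).
Since $R_i^+\le R_{i+1}^-$, the profiles $s^i$ and $s^{i+1}$ are not both equilibria at a noncritical reward.
So there are at most $\lfloor n/2\rfloor+1$ pure equilibria.
\end{proof}

\subsection{Hysteresis}
The profile $s^0$ is an equilibrium up to $R_0^+=D\min_kc_k/w_k$, and $s^n$ is an equilibrium down to $R_n^-=Dc_n/W_n$.
Hence an empty network and a full network coexist over an interval of rewards exactly when $c_n/W_n<\min_kc_k/w_k$.
More generally, participation level $a$ can persist while $R$ stays in $[R_a^-,R_a^+]$, and it must change when $R$ leaves this interval.

For $n=2$, condition (C) always holds.
In the notation of~\cite{tku}, $R_0^+/d=1/p_v$ and $R_2^-/d=\max(1,p_c)/(1+p_vp_c)$.
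These are the thresholds in Proposition~1 of that paper.
Its boundary segments are those of our Proposition~\ref{prop:pure}, 4), and its interior equilibrium solves the two linear equations $\E\pi_k(Y_k)=0$.

For large $n$, suppose that all costs and hash rates lie in a fixed compact subinterval of $(0,\infty)$.
Full participation then collapses at a reward of order $D/n$, while (B) describes the whole of $\NE(G_n)$ up to a reward of order $D/\sqrt n$.
At every reward, (A) covers all equilibria with at least $\sqrt{2n}\,\wM/\wm$ certain participants.

\section{Analysis of Examples}\label{sec:ex}
We begin with identical miners.
Let $c_k=c$, $w_k=vc$, and $d=D/v$.
By the argument for (D), every equilibrium has the form $(x,\dots,x)$.
Along this diagonal, $H_k$ increases strictly from $vc$ to $nvc$.
So $s^0$ is an equilibrium exactly for $R/d\le1$, and $s^n$ exactly for $R/d\ge1/n$.
There is one further equilibrium if $1/n<R/d<1$, and none otherwise.
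This proves for all $n$ what was observed numerically for $n\le6$ in~\cite{tku}.

We next show the limits of Proposition~\ref{prop:chain}.
Any positive values of $w_k$ and $\tau_k$ can be realized with linear functions $f_k$.

\begin{prop}\label{prop:sharp}
The total order in Proposition~\ref{prop:chain} can fail if the factor $2$ in (A) is replaced by any smaller number, or if $C<\sqrt2$ in (B).
\end{prop}
\begin{proof}
Fix $\lambda>1/2$ and take $N$ large.
Group~0 has $N$ miners with $w_k=1/N$ and $\tau_k=1$.
Group~1 has $N_1=N$ miners with hash rate $\omega_1=\sqrt{\lambda/N}$.
Group~2 has $N_2=N^2$ miners with hash rate $\omega_2=N^{-2}$.
When only group~0 participates, distinct miners $j,k$ outside it have
\[
J_{kj}=\frac{w_j(1+w_k)^2}{(1+w_k+w_j)^2}.
\]
For $\{i,i'\}=\{1,2\}$, let $p^{(i)}$ be the profile in which group~0 participates, group~$i'$ abstains, and each miner of group~$i$ participates with probability $\varepsilon x_i/(N_i\omega_i)$.
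For $k$ in group~$i$, the difference $H_k(p^{(i)})-H_k(p^{(i')})$ equals
\[
\varepsilon(1+\omega_i)^2\left[\frac{(1-N_i^{-1})x_i}{(1+2\omega_i)^2}-\frac{x_{i'}}{(1+\omega_1+\omega_2)^2}\right]+O(\varepsilon^2).
\]
Both brackets are positive for suitable $x_1,x_2>0$ provided that
\[
\Big(1-\frac1N\Big)\Big(1-\frac1{N^2}\Big)>\left(1-\frac{(\omega_1-\omega_2)^2}{(1+\omega_1+\omega_2)^2}\right)^2 .
\]
The right side is $1-2\lambda/N+o(1/N)$, so this holds for large $N$.
Fix such $x_1,x_2$ and a small $\varepsilon>0$, and set $\tau_k=H_k(p^{(i)})>1$ for $k$ in group~$i$.
Miners in group~0 have $H_k\ge1$ at both profiles.
By \eqref{eq:NE}, $p^{(1)}$ and $p^{(2)}$ are incomparable members of $\NE_N$.
Here $W_N=\tau_1=1$, while $\sum_{k>N}w_k^2\to\lambda$ and $\Lambda\to\sqrt\lambda$ as $N\to\infty$.
Taking $\lambda$ close to $1/2$ proves both claims.
\end{proof}

\begin{prop}\label{prop:exp}
For every $m\ge1$, there is a game with $n=2m$ and $f_k(c)=vc$ for all $k$ that has at least $2^{m+1}-1$ equilibria for all $R$ in an open interval.
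For $m=2$ two of them are incomparable, so the bound $3$ in (C) cannot be raised.
\end{prop}
\begin{proof}
Form $m$ pairs, and give both miners of pair $i$ the hash rate $M^i$, where $M$ is large.
Let $R=5D/(6v)$, so that $\tau_k=6w_k/5$.
Choose $b\in\{0,\dots,m\}$ and $A\subseteq\{b+1,\dots,m\}$.
Let both miners of pair $i$ participate with probability $x_i$, where $x_i=1$ for $i\le b$, $x_i\in[1/4,3/4]$ for $i\in A$, and $x_i=0$ otherwise.

A miner in a pair $i\le b$ has $Y_k\ge2w_k>\tau_k$ and prefers to participate.
For a miner in a pair $i>b$, the utility of participating has the sign of $\E\phi(Y_k/M^i)$, where $\phi(y)=1/y-6/(5y^2)$.
We have $\phi(1)=-1/5$, $\phi(2)=1/5$, and $\phi(\infty)=0$.
As $M\to\infty$, the expectation therefore converges, uniformly in $x$, to
\[
\frac{2x_i-1}5\prod_{l>i}(1-x_l)^2 ,
\]
and the product is at least $16^{-m}$.
So for large $M$, the utility is negative when $x_i\in\{0,1/4\}$ and positive when $x_i=3/4$, for all choices of $b$, $A$, and the other $x_l$.
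By compactness, these strict inequalities persist for nearby $R$.

The Poincar\'e--Miranda theorem~\cite{kulpa} states that a continuous map from a box in $\mathbb R^A$ to $\mathbb R^A$ has a zero if each component has opposite signs on the corresponding two faces.
It gives $(x_i)_{i\in A}$ at which all pairs in $A$ are indifferent, and this profile is an equilibrium.
Distinct choices of $(b,A)$ give distinct equilibria, and there are $\sum_{b=0}^m2^{m-b}=2^{m+1}-1$ choices.
For $m=2$ and $b=0$, the equilibria with $A=\{1\}$ and $A=\{2\}$ are incomparable.
\end{proof}

\section{Conclusion}
For any number of heterogeneous miners, we determined the pure equilibria, the extremal equilibria, and the rewards at which the equilibrium is unique.
Under any of the conditions (A)--(D), the equilibria in $\NE_a$ form a chain that alternates between pure and mixed profiles at noncritical rewards.
The constants in (A) and (C) are optimal, and an unrestricted game can have exponentially many equilibria.
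The conditions are sufficient rather than necessary, and we have not classified all mixed equilibria when they fail.
The best constant in (B) and the largest possible number of equilibria of $G_n$ remain open.

\end{document}
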